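# Aggregated Curvature in Nonconvex Multiobjective Composite Optimization: Second-order Rates from One Hessian and Nearly Tight Deterministic Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many multiobjective methods save work by taking their curvature information from a single weighted sum of the objectives in each iteration. We determine what this design can achieve on nonconvex problems. Each of the $m$ objectives is the sum of a function with $L$-Lipschitz gradient and a closed convex function. Let $U$ bound the simultaneous decrease available from the initial point, and put $\Lambda=LU/\varepsilon^2$. The task is to find an $\varepsilon$-Pareto critical point at which no objective exceeds its initial value. We give a method that uses one Jacobian and one weighted sum per iteration and stops after $O(1+\Lambda^{2/3}\log^{1/3}m)$ iterations, against $O(1+\Lambda)$ for the proximal gradient method. If the Hessians are $M$-Lipschitz, one weighted Hessian can replace the weighted sum at the cost of $O(U\sqrt M\varepsilon^{-3/2})$ more iterations, which is the optimal single-objective second-order rate. Conversely, in high dimension every deterministic method of this type needs $\min\{m,\Lambda^{2/3}\}$ iterations, up to a logarithmic factor. This holds even if each weighted sum it selects is revealed to it on the whole space.

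## 1 Introduction

We study the multiobjective composite optimization problem
$$
\min_{x\in\mathbb R^n}F(x),\qquad F_i:=f_i+g_i,\quad i=1,\dots,m, \tag{MCOP}
$$
where $m\ge2$, each $f_i$ is smooth and possibly nonconvex, and each $g_i$ is proper, convex and lower semicontinuous. A stationary point of any one weighted sum is Pareto critical, but it may be much worse than the initial point in some objective. Descent methods deliver more, namely a critical point that is at least as good as the initial point in every objective. This paper is about the cost of that guarantee.

The steepest descent method of Fliege and Svaiter [10] and the proximal gradient method of Tanabe et al. [20] reach accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ Jacobian evaluations [11, 21]. Fliege et al. [9] introduced a Newton method, and Calderón et al. [3] obtained the bound $O(\varepsilon^{-3/2})$ with regularized second-order models. Both of these methods need the Hessian of every objective.

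To avoid this expense, Ansary and Panda [1], Lapucci and Mansueto [14] and Chen et al. [6] used one matrix for all objectives. Recently, Chen and Yang [7] carried this design over to (MCOP). Their matrix approximates the Hessian of a weighted sum, and their subspace variant accesses it through gradients of that sum. They proved global convergence in the nonconvex case, and they listed worst-case complexity among the topics for future work. To our knowledge, no bound better than $O(\varepsilon^{-2})$ is available for these methods on nonconvex problems. Two questions arise.

- Can one weighted Hessian do the global work of all $m$ Hessians?
- How many iterations remain necessary if each weighted sum is modelled perfectly?

Existing tools do not settle them. Cubic regularization [18] can be applied to a log-sum-exp scalarization [15] with temperature $\eta$. The relevant Lipschitz constant then contains a term $G^3/\eta^2$, where $G$ bounds the gradients, and so it deteriorates when the objectives are strongly imbalanced. Liu et al. [16] adapt the weights from function values and use one weighted gradient per step. Carmon et al. [5] combine log-sum-exp smoothing with reused linearizations for convex minimax problems. The lower bounds of Sampaio [19] embed scalar hard instances, so they do not measure what is lost by aggregation.

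Let $L$ be a Lipschitz constant of the gradients, let $U$ bound the simultaneous decrease available from $x^0$, and put $\Lambda:=LU/\varepsilon^2$. Our contributions are as follows.

(i) We propose a method that finds an $\varepsilon$-Pareto critical point $x$ with $F(x)\preceq F(x^0)$ in $O(1+\Lambda^{2/3}\log^{1/3}m)$ iterations (Theorem 4.1). An iteration uses one Jacobian and gradients of one weighted sum. Bounded gradients, bounded level sets and nondegeneracy conditions are not needed, and all proximal subproblems are Euclidean.

(ii) If the Hessians are $M$-Lipschitz, one weighted Hessian per iteration suffices, and the bound increases by $O(U\sqrt M\varepsilon^{-3/2})$. This term is independent of $m$. For small $\varepsilon$ it dominates, and it matches the single-objective lower bound.

(iii) In high dimension, every deterministic method that uses one Jacobian and one weighted sum per iteration needs $\Omega(Q/\log^5Q)$ iterations, where $Q=\min\{m,\Lambda^{2/3}\}$ (Theorem 5.1). The method may know each selected sum on all of $\mathbb R^n$. Together with (i), this determines the deterministic complexity up to logarithmic factors.

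(iv) A variant decreases every objective at a fixed average rate over every window of iterations, up to an additive tolerance (Theorem 4.4). With exact weighted sums and sufficiently many objectives, the relation between rate and tolerance is optimal among deterministic methods, up to logarithmic factors (Corollary 5.6).

The paper is organized as follows. Section 2 fixes the setting and the class of methods. Section 3 constructs the basic step, and Section 4 derives the upper bounds. Section 5 proves the lower bound. Section 6 states what remains open.

## 2 Preliminaries and Related Algorithms

### 2.1 Notations and auxiliary results

The Euclidean norm is $\|\cdot\|$, the unit simplex is $\Delta_m$, and $\preceq$ is the componentwise order. For a family $(h_i)$ we write $h_\lambda:=\sum_i\lambda_ih_i$. Put $D:=\bigcap_i\operatorname{dom}g_i$. Constants hidden in $O(\cdot)$ are absolute.

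**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^n$, $x^0\in D$, and
$$
u_0(x^0):=\sup_y\min_i\{F_i(x^0)-F_i(y)\}\le U<\infty .
$$

Such a $U$ exists as soon as one objective is bounded below.

**Definition 2.1.** A point $x\in D$ is *$\varepsilon$-Pareto critical* if
$$
\max_i\{\langle\nabla f_i(x),e\rangle+g_i(x+e)-g_i(x)\}\ge-\varepsilon\|e\|\quad\text{for all }e\in\mathbb R^n .
$$

For $g=0$, this says that $\min_{\lambda\in\Delta_m}\|\nabla f_\lambda(x)\|\le\varepsilon$.

For $\lambda\in\Delta_m$ with positive entries and a temperature $\eta>0$, define
$$
S^\eta_\lambda(v):=\eta\log\sum_i\lambda_ie^{v_i/\eta}.
$$
This function is convex and nondecreasing in $v$, and it is nonincreasing in $\eta$. Its gradient lies in $\Delta_m$ and has entries $\lambda_i\exp((v_i-S^\eta_\lambda(v))/\eta)$. Moreover,
$$
v_i+\eta\log\lambda_i\le S^\eta_\lambda(v)\le\max_jv_j\quad\text{for all } i. \tag{1}
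$$

The following comparison of two temperatures underlies all our upper bounds.

**Lemma 2.2.** Let $\theta>0$, $v,q\in\mathbb R^m$ and $p=\nabla S^\theta_\lambda(v)$. Then
$$
S^{4\theta}_\lambda(v+q)\le S^\theta_\lambda(v)+\langle\lambda,q\rangle+\frac{\|q\|_\infty^2}{4\theta}-\frac\theta4\|p-\lambda\|_1^2 .
$$

*Proof.* The Cauchy–Schwarz inequality gives $S^{4\theta}_\lambda(v+q)\le S^{2\theta}_\lambda(v)+S^{2\theta}_\lambda(q)$. Hoeffding's lemma gives $S^{2\theta}_\lambda(q)\le\langle\lambda,q\rangle+\|q\|_\infty^2/(4\theta)$. Finally,
$$
S^{2\theta}_\lambda(v)-S^\theta_\lambda(v)=2\theta\log\sum_i\sqrt{\lambda_ip_i}\le-\theta\|\sqrt p-\sqrt\lambda\|^2\le-\frac\theta4\|p-\lambda\|_1^2 .
$$
Here we used $\log t\le t-1$ and $\|\sqrt p+\sqrt\lambda\|\le2$. ∎

### 2.2 Proximal gradient method

The proximal gradient direction [20] at $x^0$ is
$$
d^0:=\arg\min_d\ \max_i\{\langle\nabla f_i(x^0),d\rangle+g_i(x^0+d)-g_i(x^0)\}+\frac L2\|d\|^2 . \tag{2}
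$$
We use it once, for initialization. The following facts are standard.

**Lemma 2.3.** The point $x^1=x^0+d^0$ is $2L\|d^0\|$-Pareto critical, and $F_i(x^1)\le F_i(x^0)-\frac L2\|d^0\|^2$ for all $i$.

*Proof.* By strong convexity, the optimal value of (2) is at most $-\frac L2\|d^0\|^2$. By smoothness, this value bounds each $F_i(x^1)-F_i(x^0)$ from above.

Let $\ell_i(d)$ denote the expression in braces in (2). Optimality gives
$$
\max_i\{\ell_i(d^0+e)-\ell_i(d^0)\}\ge\max_i\ell_i(d^0+e)-\max_i\ell_i(d^0)\ge-L\langle d^0,e\rangle .
$$
Replacing $\nabla f_i(x^0)$ by $\nabla f_i(x^1)$ changes the left side by at most $L\|d^0\|\|e\|$. ∎

### 2.3 Methods with aggregated curvature

**Definition 2.4.** An *aggregation method* knows $x^0,L,U,\varepsilon$ and $g$. In each iteration it does two things.

1. It selects a point $x$ and receives $f(x)$ and the Jacobian $Jf(x)$.
2. It selects $\lambda\in\mathbb R^m$ and receives the function $f_\lambda$ on all of $\mathbb R^n$.

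After the last iteration it outputs a point. The method is *deterministic* if its selections and its output are Borel functions of the earlier answers.

Computation is unrestricted. Step 2 therefore covers weighted Hessians, higher derivatives, finite differences and exact minimization of a weighted sum. The subspace algorithm of [7] belongs to this class if each trial point of its line search counts as an iteration.

## 3 Two-temperature proximal step

### 3.1 Selection of approximate model

Fix $x\in D$, positive weights $\lambda\in\Delta_m$ and a temperature $\eta>0$. We allow the Jacobian to have been evaluated at a nearby point $\bar x$. Write $F_i(x+d)-F_i(x)=\ell_i(d)+q_i(d)$, where
$$
\begin{aligned}
\ell_i(d)&:=\langle\nabla f_i(\bar x),d\rangle+g_i(x+d)-g_i(x),\\
q_i(d)&:=f_i(x+d)-f_i(x)-\langle\nabla f_i(\bar x),d\rangle .
\end{aligned}
$$
The individual remainders $q_i$ are unknown. We model their weighted sum by a function $\varphi$ in one of two ways.

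- **Exact model.** Take $\varphi:=q_\lambda$, and set $M:=0$.
- **Hessian model.** If every $\nabla^2f_i$ is $M$-Lipschitz, take
$$\varphi(d):=\langle\nabla f_\lambda(x)-\nabla f_\lambda(\bar x),d\rangle+\tfrac12\langle d,\nabla^2f_\lambda(x)d\rangle .$$

In both cases $\nabla\varphi$ is $L$-Lipschitz, and
$$
\|\nabla\varphi(d)-\nabla q_\lambda(d)\|\le\frac M2\|d\|^2,\qquad|\varphi(d)-q_\lambda(d)|\le\frac M6\|d\|^3 . \tag{3}
$$

Let $b\ge1$ be an integer. It will be the number of iterations that share a Jacobian, and the main case is $b=1$. With the convention $1/0=\infty$, set
$$
\rho=\rho(\eta):=\min\Big\{\Big(\frac{\eta\varepsilon}{20b^2L^2}\Big)^{1/3},\Big(\frac{\varepsilon}{5M}\Big)^{1/2}\Big\},\qquad
\theta:=\frac\eta4,\qquad\nu:=\frac{\varepsilon}{5\rho},\qquad\Gamma:=bL\rho . \tag{4}
$$
We require $\|x-\bar x\|\le(b-1)\rho$. These choices give
$$
\Gamma^2\le\theta\nu,\qquad M\rho\le\nu,\qquad\|\nabla q_i(d)\|\le\Gamma\ \text{ whenever }\|d\|\le\rho . \tag{5}
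$$

The subproblem is to decrease
$$
\psi(d):=h(d)+\varphi(d)+\nu\|d\|^2,\qquad h(d):=S^\theta_\lambda(\ell(d)),
$$
where $h(d)=+\infty$ if $x+d\notin D$. The function $h$ is closed and convex, and $\psi(0)=0$.

Combining a linearized convex composition with weighted curvature goes back at least to Fletcher [8]. Here the model uses temperature $\eta/4$, while progress is measured at temperature $\eta$. The gap between the two pays for any change of the weights.

### 3.2 Inexact solution of the subproblem

**Algorithm 1** (step from $x$ with data $\bar x,\lambda,\eta$).

1. Set $d_0=0$. For $t=0,1,\dots$, compute the minimizer $d_{t+1}$ of
$$
\psi_t(d):=h(d)+\nu\|d\|^2+\varphi(d_t)+\langle\nabla\varphi(d_t),d-d_t\rangle+\frac L2\|d-d_t\|^2 .
$$
   - If $\|d_{t+1}\|\ge\rho$, let $d$ be the point of norm $\rho$ on the segment $[d_t,d_{t+1}]$, and leave the loop.
   - Otherwise, if $\|d_{t+1}-d_t\|\le\varepsilon/(8L)$, let $d=d_{t+1}$, and leave the loop.
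2. Set $x^+=x+d$ and $p=\nabla S^\theta_\lambda(\ell(d))$. Declare the step *terminal* if $\|d\|<\rho$ and $\Gamma\|p-\lambda\|_1\le\varepsilon/4$.

**Remark 3.1.** An inner iteration needs one gradient of $f_\lambda$, or one product with $\nabla^2f_\lambda(x)$. Since
$$S^\theta_\lambda(v)=\max_{p\in\Delta_m}\Big\{\langle p,v\rangle-\theta\sum_ip_i\log(p_i/\lambda_i)\Big\},$$
its subproblem has the same type of dual as (2), with an added entropy term. Only Euclidean proximal mappings of weighted sums of the $g_i$ occur in that dual. As in [20, 21], we assume that these strongly convex subproblems are solved exactly.

**Proposition 3.2 (Sufficient descent).** Algorithm 1 returns $d$ with $\|d\|\le\rho$ and $\psi(d)\le0$ after at most $1+128L|\psi(d)|/\varepsilon^2$ inner iterations. Put $\Sigma:=S^\eta_\lambda(F(x^+)-F(x))$. The following statements hold.

(i) If the step is terminal, then $x^+$ is $\varepsilon$-Pareto critical and $\Sigma\le\psi(d)$.

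(ii) Otherwise, $\Sigma\le\psi(d)-\varepsilon\rho/16$.

*Proof.* The function $\psi_t$ is $L$-strongly convex, majorizes $\psi$, and agrees with $\psi$ at $d_t$. Hence $\psi\le\psi(d_t)$ on $[d_t,d_{t+1}]$, and
$$\psi(d_{t+1})\le\psi(d_t)-\tfrac L2\|d_{t+1}-d_t\|^2 .$$
Every inner iteration except the last therefore lowers $\psi$ by at least $\varepsilon^2/(128L)$. Since $\psi$ is bounded below on the ball of radius $\rho$, the loop ends, and the first assertion follows.

We apply Lemma 2.2 with $v=\ell(d)$ and $q=q(d)$. By (5), $\|q(d)\|_\infty^2/(4\theta)\le\nu\|d\|^2/4$. By (3) and (5), $q_\lambda(d)\le\varphi(d)+\nu\|d\|^2/6$. Thus
$$
\Sigma\le\psi(d)-\frac\nu2\|d\|^2-\frac\theta4\|p-\lambda\|_1^2 . \tag{6}
$$
If $\|d\|=\rho$, the first subtracted term equals $\varepsilon\rho/10$. If $\Gamma\|p-\lambda\|_1>\varepsilon/4$, the second is at least $\varepsilon^2/(64\nu)=5\varepsilon\rho/64$. This proves (ii), and (6) also gives the inequality in (i).

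Suppose now that the step is terminal. Then $d=d_{t+1}$, and its optimality condition provides $\xi\in\partial h(d)$ with
$$
\|\xi+2\nu d+\nabla\varphi(d)\|\le2L\|d_{t+1}-d_t\|\le\varepsilon/4 .
$$
Using (3) and (5), we obtain
$$
\|\xi+\nabla q_p(d)\|\le\frac\varepsilon4+2\nu\rho+\frac{\nu\rho}2+\Gamma\|p-\lambda\|_1\le\varepsilon . \tag{7}
$$
Let $x^++e\in D$ and $0<\tau\le1$. Convexity of the $\ell_i$ and monotonicity of $S^\theta_\lambda$ give
$$
\tau\langle\xi,e\rangle\le h(d+\tau e)-h(d)\le S^\theta_\lambda\big(\ell(d)+\tau[\ell(d+e)-\ell(d)]\big)-S^\theta_\lambda(\ell(d)).
$$
Dividing by $\tau$ and letting $\tau\downarrow0$ yields $\langle\xi,e\rangle\le\ell_p(d+e)-\ell_p(d)$. Consequently, by (7),
$$
\sum_ip_i\{\langle\nabla f_i(x^+),e\rangle+g_i(x^++e)-g_i(x^+)\}\ge\langle\xi+\nabla q_p(d),e\rangle\ge-\varepsilon\|e\| .
$$
If $x^++e\notin D$, the inequality in Definition 2.1 is trivial. ∎

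## 4 Aggregated descent methods

### 4.1 Complexity of improving the initial point

A high temperature permits long steps, but it lets individual objectives fluctuate. We therefore raise the temperature in proportion to the common decrease already secured.

**Algorithm 2** (increasing temperature).

1. Compute $x^1=x^0+d^0$ from (2). If $\|d^0\|\le\varepsilon/(2L)$, return $x^1$. Otherwise set $V_1=\varepsilon^2/(8L)$.
2. For $k=1,2,\dots$:
   - Set $\eta_k=V_k/(2\log m)$. Let $\lambda^k\in\Delta_m$ have entries proportional to $\exp((F_i(x^k)-F_i(x^0))/\eta_k)$.
   - If $b$ divides $k-1$, set $\bar x=x^k$ and evaluate $Jf(\bar x)$.
   - Obtain $x^{k+1}$ from Algorithm 1 at $x^k$ with data $\bar x,\lambda^k,\eta_k$. If the step is terminal, return $x^{k+1}$.
   - Set $V_{k+1}=V_k+\varepsilon\rho(\eta_k)/16$.

The algorithm does not use $U$. The radii are nondecreasing, so the requirement $\|x^k-\bar x\|\le(b-1)\rho(\eta_k)$ always holds.

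**Theorem 4.1.** Suppose that Assumption 1 holds. Use the exact model, or use the Hessian model with $M$-Lipschitz Hessians. Then every iterate of Algorithm 2 satisfies $F(x^k)\preceq F(x^0)$, and the algorithm returns an $\varepsilon$-Pareto critical point after
$$
T=O\Big(1+(b\Lambda)^{2/3}\log^{1/3}m+U\sqrt M\,\varepsilon^{-3/2}\Big) \tag{8}
$$
iterations. The total number of inner iterations is at most $T+128\Lambda$.

*Proof.* By Lemma 2.3, we may assume that the loop is entered. Let $\Phi_\eta(x):=S^\eta_\lambda(F(x)-F(x^0))$ with uniform $\lambda$. The definition of $\lambda^k$ gives
$$
\Phi_{\eta_k}(x^{k+1})-\Phi_{\eta_k}(x^k)=S^{\eta_k}_{\lambda^k}\big(F(x^{k+1})-F(x^k)\big).
$$
Let $P_k$ be the value $|\psi(d)|$ in iteration $k$. Lemma 2.3 and (1) give $\Phi_{\eta_1}(x^1)\le-V_1$. Since $\Phi_\eta$ is nonincreasing in $\eta$, Proposition 3.2 shows by induction that, for every executed iteration $k$,
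$$
\Phi_{\eta_k}(x^{k+1})\le-V_k-\sum_{j\le k}P_j .
$$
By (1) and $\eta_k\log m=V_k/2$,
$$
-U\le\max_i\{F_i(x^{k+1})-F_i(x^0)\}\le-\frac{V_k}2-\sum_{j\le k}P_j .
$$
Hence $F(x^{k+1})\preceq F(x^0)$, $V_k\le2U$ and $\sum_jP_j\le U$. The last inequality gives the bound on the inner iterations.

It remains to count the iterations. If the second entry of the minimum in (4) is active, then $V_k$ increases by $\varepsilon^{3/2}/(16\sqrt{5M})$. There are $O(1+U\sqrt M\varepsilon^{-3/2})$ such iterations.

In the other iterations, $V_{k+1}=V_k+\kappa V_k^{1/3}$, where
$$\kappa:=\tfrac1{16}\varepsilon^{4/3}(40b^2L^2\log m)^{-1/3}.$$
Note that $V_1^{2/3}\ge\kappa$. So at most $2(2^rV_1)^{2/3}/\kappa$ of these iterations have $V_k\in[2^rV_1,2^{r+1}V_1)$. Summing over all $r\ge0$ with $2^rV_1\le2U$ gives $O(U^{2/3}/\kappa)$, which proves (8). The returned point is $\varepsilon$-Pareto critical by Proposition 3.2(i). ∎

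**Remark 4.2.** Take the Hessian model with $b=1$. The last term of (8) dominates the middle one when $\varepsilon\le U^2M^3/(L^4\log^2m)$.

Carmon et al. [4] proved that methods using derivatives at their query points need $\Omega(U\sqrt M\varepsilon^{-3/2})$ queries on scalar functions with $M$-Lipschitz Hessian and initial gap at most $U$. Their instances have $O(\sqrt{M\varepsilon})$-Lipschitz gradients. Taking $m$ identical objectives shows that, for small $\varepsilon$, evaluating all $m$ Hessians at each point cannot improve (8) by more than an absolute factor.

**Corollary 4.3.** Suppose that Assumption 1 holds and $\Lambda\ge\log m$. With the exact model and $b=\lceil\sqrt{\Lambda/\log m}\rceil$, Algorithm 2 uses $O(\sqrt{\Lambda\log m})$ Jacobians and $O(\Lambda)$ evaluations of $F$ and of weighted gradients.

*Proof.* Here (8) gives $T=O(\Lambda)$, and the number of Jacobians is $O(1+T/b)$. ∎

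### 4.2 Descent over every window

Theorem 4.1 compares each iterate with $x^0$. To compare it with all earlier iterates, we use the fixed-share update of Herbster and Warmuth [13]. Fix $\eta>0$, take $b=1$, and put
$$
\beta:=\frac{\varepsilon\rho(\eta)}{32},\qquad\alpha:=1-e^{-\beta/\eta},\qquad\delta:=\eta\log\big(m(1+\eta/\beta)\big).
$$

**Algorithm 3** (constant temperature). Let $\lambda^0$ be uniform. For $k=0,1,\dots$:

1. Obtain $x^{k+1}$ from Algorithm 1 at $x^k$ with data $x^k,\lambda^k,\eta$. If the step is terminal, return $x^{k+1}$.
2. Set $\tilde\lambda^{k+1}=\nabla S^\eta_{\lambda^k}(F(x^{k+1})-F(x^k))$ and $\lambda_i^{k+1}=(1-\alpha)\tilde\lambda_i^{k+1}+\alpha/m$.

**Theorem 4.4.** Under the hypotheses of Theorem 4.1, the iterates of Algorithm 3 satisfy
$$
F_i(x^l)\le F_i(x^k)+\delta-(l-k-1)\beta\qquad\text{for all }i\text{ and all }k<l . \tag{9}
$$
The algorithm returns an $\varepsilon$-Pareto critical point within $1+(U+\delta)/\beta$ iterations.

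*Proof.* Let $\Sigma_j:=S^\eta_{\lambda^j}(F(x^{j+1})-F(x^j))$. Define $\tilde\lambda^l$ by the formula in step 2 even if the last step is terminal. The update gives
$$
0\ge\eta\log\tilde\lambda^l_i\ge\eta\log\lambda^k_i+F_i(x^l)-F_i(x^k)-\sum_{j=k}^{l-1}\Sigma_j-(l-k-1)\beta .
$$
By Proposition 3.2, $\Sigma_j\le-2\beta$ for $j<l-1$, and $\Sigma_{l-1}\le0$. Also $\lambda^k_i\ge\alpha/m$ and $1/\alpha\le1+\eta/\beta$. This proves (9). Taking $k=0$ and using Assumption 1 gives the iteration bound. ∎

For the Hessian model with $M>0$, choose $\eta=20L^2\sqrt\varepsilon\,(5M)^{-3/2}$. For fixed problem data and $\varepsilon\downarrow0$, the method then takes $O(U\sqrt M\varepsilon^{-3/2})$ iterations. No objective ever rises above any of its earlier values by more than $\delta$, which is of order $\sqrt\varepsilon\log(m/\varepsilon)$.

## 5 Lower bound for deterministic aggregation methods

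**Theorem 5.1.** There are absolute constants $c,Q_0>0$ with the following property. Let $Q:=\min\{m,\Lambda^{2/3}\}\ge Q_0$ and $n\ge Q^2$. Consider any deterministic aggregation method that performs at most $cQ/\log^5Q$ iterations. Then there is a problem with $g=0$ and $C^\infty$ objectives, satisfying Assumption 1, on which the output $x$ fails in one of two ways:

- $x$ is not $\varepsilon$-Pareto critical, or
- $F_i(x)>F_i(x^0)+U$ for some $i$.

The idea is as follows. All objectives decrease slowly along a coordinate $t$, which must pass $N$ obstacles. Each obstacle can be avoided by a sideways move. If it is not avoided, it leaves a perturbation of roughly unit size, with a sign that depends on the objective. Such perturbations add up to about $\sqrt N$, which exceeds the whole gain from $t$.

Avoiding one obstacle changes all later obstacles, so they cannot be handled in parallel. To keep this dependence smooth, we stretch each block of variables by the square root of its age. This growth rate is borrowed from Bourgain's embedding of trees [2]. The adaptive choice of coordinates follows the resisting-oracle technique [4, 17].

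### 5.1 Construction of the objectives

In this section $C$ denotes absolute constants, which may change from line to line. Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $H$ be a large integer, and put
$$
N:=2^H,\qquad K:=N/2,\qquad A:=8H,\qquad U_0:=\frac{\sqrt{N/H}}{300},\qquad\mu:=\frac{U_0}{N+2}.
$$
The variable is $x=(t,w_1,\dots,w_N)\in\mathbb R\times(\mathbb R^K)^N$, and $x^0=0$. Block $j$ has an orthonormal basis $u_{j,0},\dots,u_{j,K-1}$, which will be chosen later. Define
$$
a_j:=\big(1+(t-j)^2\big)^{1/4},\qquad z_j:=w_j/a_j,\qquad z_{j,s}:=\langle u_{j,s},z_j\rangle .
$$
We identify vectors in block $j$ with their coordinates in this basis. For $0\le s<K$, put
$$
n_{j,s}:=\sum_{k<j}\sum_{s'\ge s}z_{k,s'}^2=\sum_{k<j}\Big(\|z_k\|^2-\sum_{s'<s}z_{k,s'}^2\Big), \tag{10}
$$
and put $n_{j,s}:=1$ for $s<0$.

For $0\le h<H$ and each multiple $s\in[0,K)$ of $2^h$, define
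$$
\gamma_{j,h,s}:=\chi(An_{j,s-2^h}-2h-2)\;\chi(2h+2-An_{j,s})\;\chi(An_{j,s-1}).
$$
Let $G_j\in\mathbb R^K$ have entries $G_{j,s}:=\sum_{h:\,2^h\mid s}\gamma_{j,h,s}$. This vector selects the direction of the sideways move at obstacle $j$.

The first two factors of $\gamma_{j,h,s}$ both have positive arguments only if $An_{j,s-2^h}>2h+2>An_{j,s}$. The numbers $n_{j,s}$ are nonincreasing in $s\ge0$, so this happens for at most one $s$ for each $h$. For all other $s$, the function $\gamma_{j,h,s}$ and its derivatives vanish at the point in question. In particular, $\|G_j\|_1\le H$.

Finally, define
$$
\zeta_j:=\chi(t-j)G_j-z_j,\qquad c_j:=\chi\big(2+\chi(t-j)-\|z_j\|/H\big),\qquad r_{j,s}:=c_j\zeta_{j,s}^2,
$$
$$
f_0(x):=-\mu\int_0^t\chi(N+2-\tau)\,d\tau+16H^2\sum_{j=1}^N(1-c_j).
$$
The cutoff $c_j$ equals $1$ when $\|z_j\|\le H$, and it equals $0$ when $\|z_j\|\ge3H$. All these functions are therefore $C^\infty$. Moreover, $\|\zeta_j\|\le4H$ whenever $\|z_j\|\le3H$.

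Every objective will have the form
$$
\phi=f_0+\sum_{j,s}\sigma_{j,s}r_{j,s},\qquad|\sigma_{j,s}|\le1 . \tag{11}
$$
Note that $\phi(0)=0$ and $f_0\ge-U_0$.

### 5.2 Properties of the objectives

Below, dots denote derivatives at $x$ along a line with direction $e=(e_0,e_1,\dots,e_N)$. Put $\kappa_k:=a_k'/a_k=(t-k)/(2a_k^4)$. Then $|\kappa_k|\le a_k^{-2}/2$ and $|\kappa_k'|\le a_k^{-4}/2$, and
$$
\dot z_k=\frac{e_k}{a_k}-\kappa_ke_0z_k,\qquad\ddot z_k=-2\kappa_ke_0\frac{e_k}{a_k}+(\kappa_k^2-\kappa_k')e_0^2z_k . \tag{12}
$$
We write $\pi_j:=\sum_s\sigma_{j,s}\zeta_{j,s}^2$. Obstacle $j$ then contributes $16H^2-c_j(16H^2-\pi_j)$ to $\phi$.

**Lemma 5.2 (Smoothness).** Every function (11) has a $CH^4$-Lipschitz gradient.

*Proof.* Let $I_j:=\{1,\dots,j\}$ if $j<t$, and $I_j:=\{j\}$ otherwise. Put
$$
E_j:=\frac{e_0^2}{a_j^4}+\sum_{k\in I_j}\frac{\|e_k\|^2}{a_k^2}.
$$
An index $k$ belongs to at most $1+|t-k|\le\sqrt2\,a_k^2$ of the sets $I_j$, and $\sum_ja_j^{-4}\le C$. Hence
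$$
\sum_jE_j\le C\|e\|^2 . \tag{13}
$$
We have $a_k\ge a_j$ for $k\in I_j$. So, by (12), any subvector $Z$ of $(z_k)_{k\in I_j}$ with $\|Z\|\le R$, where $R\ge1$, satisfies
$$
\|\dot Z\|\le2R\sqrt{E_j},\qquad\|\ddot Z\|\le2RE_j . \tag{14}
$$

Fix $j$. If $\|z_j\|\ge3H$, then $c_j$ and its derivatives vanish, so obstacle $j$ contributes nothing to $\ddot\phi$. Assume that $\|z_j\|<3H$.

Suppose first that $j<t$. A factor of $\gamma_{j,h,s}$ that involves some $n_{j,s'}>1$ is locally constant. If instead $n_{j,s'}\le1$, then (14) gives $|\dot n_{j,s'}|\le C\sqrt{E_j}$ and $|\ddot n_{j,s'}|\le CE_j$. At most $H$ of the functions $\gamma_{j,h,s}$ contribute, and $A=8H$. Therefore
$$
\|\dot G_j\|\le CH^2\sqrt{E_j},\qquad\|\ddot G_j\|\le CH^3E_j .
$$
If $j\ge t$, then $\chi(t-j)G_j$ and its derivatives vanish, so these bounds are not needed.

The derivatives of $\chi(t-j)$ are nonzero only for $0<t-j<1$, and there $e_0^2\le2E_j$. Applying (14) to $z_j$ with $R=3H$, we obtain in all cases
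$$
\|\dot\zeta_j\|\le CH^2\sqrt{E_j},\qquad\|\ddot\zeta_j\|\le CH^3E_j,\qquad|\dot c_j|\le C\sqrt{E_j},\qquad|\ddot c_j|\le CE_j .
$$
For the bounds on $c_j$ we used that its derivatives vanish unless $\|z_j\|>H$.

It follows that $|\pi_j|\le16H^2$, $|\dot\pi_j|\le CH^3\sqrt{E_j}$ and $|\ddot\pi_j|\le CH^4E_j$. Thus obstacle $j$ contributes at most $CH^4E_j$ to $|\ddot\phi|$. The integral term contributes at most $Ce_0^2$, and (13) completes the proof. ∎

**Lemma 5.3 (Common descent direction).** At every $x$ with $t\le N+1$ there is a direction $e$ with $\|e\|\le CH^{3/2}$ such that $\langle\nabla\phi(x),e\rangle\le-\mu$ for all functions (11).

*Proof.* Let $\hat z_{k,s}:=z_{k,s}$ if $\sum_{s'\ge s}z_{k,s'}^2\le9H^2$, and $\hat z_{k,s}:=0$ otherwise. Then $\|\hat z_k\|\le3H$. Take
$$
e_0:=1,\qquad e_k:=a_k'\hat z_k+a_k\chi'(t-k)G_k .
$$
We have $\sum_k(a_k')^2\le\sum_ka_k^{-2}\le CH$. Also, $\chi'(t-k)\ne0$ for at most one $k$, and $a_k^4\le2$ for that $k$. Hence $\|e\|^2\le CH^3$. By (12),
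$$
\dot z_k=\chi'(t-k)G_k+\kappa_k(\hat z_k-z_k). \tag{15}
$$

Let $j<t$. For $k<j$ we have $\chi'(t-k)=0$. If $s\ge0$ and $n_{j,s}\le1$, then $\hat z$ and $z$ agree in every coordinate occurring in $n_{j,s}$, so $\dot n_{j,s}=0$. The factors that involve any other $n_{j,s}$ are locally constant. Thus $\dot G_j=0$. For $j\ge t$ we have $\chi(t-j)=0$. In both cases, the derivative of $\chi(t-j)G_j$ is $\chi'(t-j)G_j$.

Obstacles with $\|z_j\|\ge3H$ contribute nothing to $\dot\phi$. For the others, (15) gives $\dot z_j=\chi'(t-j)G_j$. Hence $\dot\zeta_j=0$, and $\dot c_j\ge0$ because $\|G_j\|\le H$. Summing over these $j$, we get
$$
\dot\phi=-\mu-\sum_j\dot c_j(16H^2-\pi_j)\le-\mu .\qquad∎
$$

**Lemma 5.4 (Many obstacles are hit).** Suppose that $t\ge N+1$ and $z_{k,K-1}=0$ for all $k$. Then $\|\zeta_j\|_\infty\ge1/2$ for at least $N/2$ indices $j$.

*Proof.* We first show that for each $j$ there is $s(j)\in[0,K)$ with
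$$
G_{j,s(j)}\ge1,\qquad n_{j,s(j)}<1/4 . \tag{16}
$$
Since $n_{j,K-1}=0$, there is a least $s_0\ge0$ with $An_{j,s_0}\le1$. Then $An_{j,s-1}>1$ for all $0\le s\le s_0$.

Let $h<H$ be the largest integer for which some multiple $s\in[0,s_0]$ of $2^h$ satisfies $An_{j,s}\le2h+1$. It exists because $h=0$ qualifies. Fix such an $s$. We claim that
$$An_{j,s-2^h}\ge2h+3 .$$
For $s=0$, this follows from the convention for negative indices. For $s>0$, we have $2^h\le s<2^{H-1}$, so $h+1<H$. One of $s$ and $s-2^h$ is a multiple of $2^{h+1}$, and so failure of the claim would contradict the maximality of $h$.

Hence $\gamma_{j,h,s}=1$ and $n_{j,s}\le(2H-1)/(8H)<1/4$. This proves (16).

Now suppose that $\|\zeta_j\|_\infty<1/2$. Since $\chi(t-j)=1$, (16) gives $z_{j,s(j)}>1/2$. For every $j'>j$ and $0\le s\le s(j)$ we then have $n_{j',s}>1/4$, which forces $s(j')>s(j)$. So the values $s(j)$ are distinct over all such $j$, and there are at most $K=N/2$ of them. ∎

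### 5.3 Proof of Theorem 5.1

Let $m_0:=\lceil C_1H^5N\rceil$, where $C_1$ is an absolute constant fixed in Step 2, and assume that $m\ge2m_0$. We shall choose vectors $\sigma_{j,s}\in\mathbb R^{m_0}$, collect them as the columns of a matrix $B$, and set
$$
f_i:=f_0+(Br)_i,\qquad f_{m_0+i}:=f_0-(Br)_i\qquad(1\le i\le m_0),
$$
where $r=(r_{j,s})$. Any remaining objectives equal $f_0$. Since $\max_if_i\ge f_0\ge-U_0$, we have $u_0(0)\le U_0$.

Consider a method with fewer than $N/4$ iterations. By adding dummy iterations, we may regard its output as the point selected in iteration $N/4$.

**Step 1: the answers.** Suppose that the method selects $x=(t,w_1,\dots,w_N)$ in iteration $\tau$. For each $j$, extend the basis of block $j$ by vectors $u_{j,2\tau-2}$ and $u_{j,2\tau-1}$ so that
$$
w_j\in\operatorname{span}\{u_{j,0},\dots,u_{j,2\tau-2}\}. \tag{17}
$$
For $s\in\{2\tau-2,2\tau-1\}$, draw independent standard Gaussian vectors $\xi_{j,s}\in\mathbb R^{m_0}$ and put
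$$
\sigma_{j,s}:=\frac1{4\sqrt H}\Big(\xi_{j,s}-\sum_{l<\tau}\langle y_l,\xi_{j,s}\rangle y_l\Big).
$$
The orthonormal vectors $y_l\in\mathbb R^{m_0}$ are defined as follows. When the method selects $\lambda$ in iteration $l$, choose $y_l$ so that
$$(\lambda_i-\lambda_{m_0+i})_{i\le m_0}\in\operatorname{span}\{y_1,\dots,y_l\}.$$
All these choices can be made by a fixed Gram–Schmidt rule.

Both requests of iteration $\tau$ are answered using only $f_0$ and the terms with $s<2\tau$. By the second formula in (10), these functions are already determined on the whole space.

The answers are correct for the final objectives. Indeed, let $s\ge2\tau$. At the selected point, (17) gives $z_{j,s}=0$ and $n_{j,s-1}=0$. Hence $\zeta_{j,s}=0$, so $r_{j,s}$ and its gradient vanish there. Moreover, $\sigma_{j,s}$ is orthogonal to $y_1,\dots,y_\tau$, so $r_{j,s}$ has coefficient zero in the selected weighted sum.

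After iteration $N/4$, all bases and columns are defined. By (17), the output satisfies $z_{j,K-1}=0$ for all $j$.

**Step 2: the perturbations do not cancel.** Let
$$
\mathcal K:=\{v\in\mathbb R^{NK}:\|v\|=1,\ \|v\|_1\le256H^2\sqrt N\}.
$$
We claim that, for large $H$, the following holds with positive probability:
$$
\text{all entries of }B\text{ lie in }[-1,1],\qquad\|Bv\|_\infty\ge\frac1{8\sqrt H}\quad\text{for all }v\in\mathcal K . \tag{18}
$$

The matrix $B$ has at most $N^4$ entries. Conditionally on the earlier iterations, each is a centered Gaussian with variance at most $1/(16H)$. So the first condition fails with probability at most $2N^4e^{-8H}$, which tends to zero.

For the second condition we use Gordon's inequalities [12]. Let $X$ be a standard Gaussian matrix with $k$ rows, and let $\omega:=\mathbb E\max_{v\in\mathcal K}\langle\xi,v\rangle$ for a standard Gaussian vector $\xi$. Then
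$$
\mathbb E\min_{v\in\mathcal K}\|Xv\|\ge\sqrt{k-1}-\omega,\qquad\mathbb E\max_{v\in\mathcal K}\|Xv\|\le\sqrt k+\omega . \tag{19}
$$
Here $\omega\le256H^2\sqrt N\,\mathbb E\|\xi\|_\infty\le CH^{5/2}\sqrt N$. Fix $C_1$ so that $\sqrt N+\omega\le\sqrt{m_0}/100$.

Let $W$ be the matrix with columns $\xi_{j,s}$. Let $W'$ be the matrix with $N/4$ rows whose entry in row $l$ and column $(j,s)$ is $\langle y_l,\xi_{j,s}\rangle$ if $s\ge2l$, and is zero otherwise. Since the $y_l$ are orthonormal,
$$
4\sqrt H\,\|Bv\|\ge\|Wv\|-\|W'v\| .
$$

The matrix $W$ is standard Gaussian. The quantity $\min_{v\in\mathcal K}\|Wv\|$ is a $1$-Lipschitz function of $W$, so its variance is at most $1$. By (19) and Chebyshev's inequality, it is at least $\frac34\sqrt{m_0}$ with probability at least $0.9$.

Each $\xi_{j,s}$ is drawn after the orthonormal vectors against which it is tested have been fixed. The entries of $W'$ with $s\ge2l$ are therefore independent standard Gaussians. Thus $W'$ is a conditional expectation of a full standard Gaussian matrix. Jensen's inequality and (19) give
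$$\mathbb E\max_{v\in\mathcal K}\|W'v\|\le\sqrt{m_0}/100 .$$
By Markov's inequality, this maximum is at most $\frac14\sqrt{m_0}$ with probability at least $0.96$.

Since $\|Bv\|_\infty\ge\|Bv\|/\sqrt{m_0}$, the claim follows. We fix an outcome for which (18) holds. Every objective then has the form (11).

**Step 3: the output fails.** Suppose that the output $x$ satisfies $\max_if_i(x)\le U_0$. Then
$$
16H^2\sum_j(1-c_j)+\|Br\|_\infty\le2U_0=\frac{\sqrt{N/H}}{150}. \tag{20}
$$
In particular, at most $N/4$ indices have $c_j<1/2$.

Assume that $t\ge N+1$. By Lemma 5.4, at least $N/4$ entries of $r$ are at least $1/8$, so $\|r\|\ge\sqrt N/16$. We also have $\|r\|_1\le16H^2N$, and hence $r/\|r\|\in\mathcal K$. Now (18) gives $\|Br\|_\infty\ge\sqrt{N/H}/128$, which contradicts (20).

Therefore $t<N+1$. By Lemma 5.3, $x$ is not $\varepsilon_0$-Pareto critical, where $\varepsilon_0:=\mu/(CH^{3/2})$ for a sufficiently large $C$.

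**Step 4: scaling.** Let $L_0=CH^4$ be the constant in Lemma 5.2. Then
$$
\Lambda_0:=\frac{L_0U_0}{\varepsilon_0^2}\le C(H^5N)^{3/2}.
$$
Replace each $f_i$ by $x\mapsto(U/U_0)f_i((x-x^0)/R)$, where $R^2=UL_0/(U_0L)$. The new problem satisfies Assumption 1. The threshold $\varepsilon_0$ becomes $\varepsilon\sqrt{\Lambda/\Lambda_0}$, which is at least $\varepsilon$ if $\Lambda\ge\Lambda_0$. A method for the scaled problems induces one for the unscaled problems, so Steps 1–3 apply to it.

Let $H$ be the largest integer with $C_2H^52^H\le Q$, where $C_2$ is a large absolute constant. For $Q\ge Q_0$, this gives
$$m\ge2m_0,\qquad\Lambda\ge\Lambda_0,\qquad1+NK\le Q^2,\qquad N/4>cQ/\log^5Q .$$
The objectives are taken to be independent of any extra coordinates. ∎

### 5.4 Consequences

**Corollary 5.5.** Let $Q\ge Q_0$ and $n\ge Q^2$. Let $T^*$ be the least number of iterations in which a deterministic aggregation method can, for every problem satisfying Assumption 1, find an $\varepsilon$-Pareto critical point $x$ with $F(x)\preceq F(x^0)$. Then
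$$
\frac{c\,\min\{m,\Lambda^{2/3}\}}{\log^5Q}\le T^*\le\min\{m,\ C\Lambda^{2/3}\log^{1/3}m\}.
$$

*Proof.* The lower bound is Theorem 5.1. Selecting the $m$ unit vectors as weights reveals the whole problem. The other upper bound is Theorem 4.1 with the exact model and $b=1$. ∎

**Corollary 5.6.** Suppose that $m\ge Q:=(L\delta/\varepsilon^2)^{2/3}$, that $Q$ exceeds a sufficiently large absolute constant, and that $n\ge Q^2$. Consider a deterministic aggregation method that produces $x^l$ after $l$ iterations and stops only at $\varepsilon$-Pareto critical points. If it satisfies (9) with constants $\delta,\beta>0$ on every problem obeying Assumption 1 with $U=\delta$, then
$$
\beta\le C\,\varepsilon^{4/3}(\delta/L^2)^{1/3}\log^5Q .
$$

*Proof.* By (9) with $k=0$, the method stops within $1+2\delta/\beta$ iterations, at a point where $F_i\le F_i(x^0)+U$ for all $i$. Theorem 5.1 gives $1+2\delta/\beta>cQ/\log^5Q$, and the bound follows. ∎

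With the exact model, Algorithm 3 attains this order of $\beta$ up to logarithmic factors.

## 6 Conclusions

We considered nonconvex problems with Lipschitz gradients in high dimension, and the task of reaching an $\varepsilon$-Pareto critical point that is no worse than the initial point. The number of iterations needed by deterministic aggregation methods is $\min\{m,(LU/\varepsilon^2)^{2/3}\}$, up to logarithmic factors. When the Hessians are also Lipschitz and $\varepsilon$ is small, one weighted Hessian per iteration attains the optimal second-order rate.

Three questions remain open.

1. Theorem 5.1 does not cover randomized methods.
2. The Hessian Lipschitz constants of our hard instances grow as $\varepsilon$ decreases. We therefore have not shown that the middle term of (8) is necessary for a fixed $M$.
3. Our methods allow an objective to increase between consecutive iterates, within the limits set by Theorems 4.1 and 4.4. We do not know the best rate attainable with one weighted Hessian when no such increase is allowed at any evaluated point.
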